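# On the Exact Memory Cost of Learning Without Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner *relapses*, or makes a U-shape, when it abandons a correct hypothesis and has to learn it again. In language identification in the limit, forbidding relapses costs nothing for learners that store all their data, or for learners that store only their last hypothesis. Carlucci, Case, Jain and Stephan left open the intermediate case of a replay buffer. We determine the exact memory cost. We construct a uniformly decidable class that is learnable with one stored example, but on which every learner with boundedly many relapses must keep a lossless record of a set of examples of positive upper density. This holds for every form of internal memory. Consequently, a buffer holding $b(n)$ of $n$ examples removes relapses from all one-example classes if and only if $b(n)\ge n-O(1)$. Below this threshold the number of relapses is unbounded. For infinite languages, one archive lookup per step and one extra register replace the large buffer. Once finite languages are allowed, lookups do not lower the threshold.

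## 1 Introduction

Children often use an irregular verb correctly, replace it with a regularized form, and later return to the correct one [4]. Neural networks trained on successive tasks also lose and recover performance, even when old examples are replayed [10]. Inductive inference asks whether such a detour can be necessary, in the sense that every successful learner has to take it.

The answer depends on memory. A learner with access to its whole history never needs to relapse [1]. Neither does an *iterative* learner, which sees only its last hypothesis and the current example [9]. Between them lie learners that keep a buffer of selected examples [20, 6]. Whether these need U-shapes was left open in [5], and we know of no published answer. Behind that question is a quantitative one: if a class is learnable with a small buffer, how much memory is needed to learn it without relapses, or with only a few?

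We answer this question in two steps. First, we introduce *lossless memory* (Definition 4), a property that does not refer to how data are stored, and prove that bounding relapses forces it (Theorem 1). Second, we derive the cost for specific mechanisms. A replay buffer must be able to hold all but a constant number of examples, and this suffices (Theorem 2). Lookups in an external archive remove almost all of the cost for infinite languages (Theorem 3), but leave the threshold unchanged in general (Theorem 4). Three case studies apply these results to fixed buffers, growing buffers and compressed memory.

## 2 Related Works

Since Gold's model [13], four main restrictions on memory have been studied: iterative and feedback learning [21, 6], bounded example memory [20, 6], bit-bounded memory [11, 14], and finitely many memory states [5]. Bounded memory has recently been studied for language generation as well [15]. In continual learning, memory lower bounds are known for optimal and PAC learning of task sequences [16, 3]. Those bounds concern the memory needed to succeed at all. Our classes are learnable with one stored example, so the entire cost comes from limiting relapses.

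The closest results concern U-shapes. Case and Moelius [9] removed them from iterative learning, and Kötzing and Seidel [19] from learning with finitely many visited states. Case and Kötzing [7] removed them from set-driven learning, and showed that iterative learners may have to replace a correct program by another one. Semantic U-shapes are known to be necessary for restricted hypothesis spaces [5], and for certain learners that cannot read their previous hypothesis [8]. The latter paper also removes U-shapes on infinite languages using an unbounded finite number of lookups per step. Our lower bounds allow arbitrary hypotheses, access to the previous hypothesis, and growing memory. Our upper bound uses a constant number of lookups.

We borrow several tools. Locking sequences come from [2], and searches for them from [12, 18]. Our set-driven simulation extends that of [14]. Making a hypothesis wrong on purpose once it proves unsafe is the *poisoning* technique of [7, 18]. Indistinguishable histories and diagonalization by forced mind changes are standard [17]. The main new construction is a branching family of indistinguishable histories that all lose the same example.

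## 3 Relapses and Lossless Memory

A *language* is a computably enumerable subset of $\mathbb N$, and $W_e$ is the language enumerated by program $e$. The symbol $\#$ denotes a pause. Let $\mathrm{Seq}(A)$ be the finite sequences over $A\cup\{\#\}$, and let $\mathrm{ct}(\sigma)$ be the set of numbers in $\sigma$. A *text* for $L$ is an infinite sequence with content $L$. We write $\overline D$ for the increasing listing of a finite set $D$.

**Learning and Relapsing:** We start with no restriction on memory.

**Definition 1 (Learner).** A learner $N$ has a state consisting of a hypothesis and a memory, both coded as numbers. It starts in a fixed state and updates by a partial computable function of its state and the current datum. Let $N(\sigma)$ be its state after $\sigma$, and $h_N(\sigma)$ its hypothesis. It *learns* $L$ if, on every text for $L$, all states are defined and the hypotheses converge to one index of $L$. It learns a class if it learns every member.

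**Definition 2 (Relapse).** On a text for $L$, a relapse is a step from a hypothesis $e$ with $W_e=L$ to a hypothesis $e'$ with $W_{e'}\ne L$.

A successful learner is non-U-shaped exactly when it has no relapses. A bound on relapses for a class must hold on all texts for all its members.

**Definition 3 (Buffer learner).** The memory of a buffer learner is a set $S$, initially empty. On datum $x$ it is replaced by a subset of $(S\cup\{x\})\setminus\{\#\}$. The learner has *size* $b:\mathbb N\to\mathbb N$ if $|S|\le b(n)$ whenever it has seen $n$ distinct examples of a target language. It has *$k$ slots* if $b\equiv k$.

Where stated, a buffer learner also has some of the following accessories.

- A *clock* holds the step number.
- A *max register* holds the largest example seen.
- *Lookups*, also called feedback queries, give access to the archive of earlier examples. Before updating, the learner computes a finite set from its state and datum, and is told which members have occurred before.

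The clock and register are part of the state. The archive is external, so learners with lookups extend Definition 1. Lemma 1 and Theorem 1 concern learners without lookups.

**Example 1.** Suppose two histories lead to the same state, and only the first contains an example $a$. Later an example $c$ arrives, and $a$ and $c$ together would rule out a family of rival languages. After the first history the learner has seen this evidence. It must still adopt a rival whenever the second history would require it to.

**Lossless Memory:** To escape this situation, a learner has to keep recording examples after it has found the answer.

**Definition 4 (Lossless memory).** $N$ is *lossless on $L$* if there are $\rho\in\mathrm{Seq}(L)$ and a set $B\subseteq L$ with $\limsup_x |B\cap[0,x]|/x>0$ such that, for all $\tau,\tau'\in\mathrm{Seq}(B)$:

1. $h_N(\rho\tau)=h_N(\rho)$, and this is an index of $L$;
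2. $N(\rho\tau)=N(\rho\tau')$ implies $\mathrm{ct}(\tau)=\mathrm{ct}(\tau')$.

By the first condition, the record must be kept outside the hypothesis. A learner without such a record can lose almost any example.

**Lemma 1.** Suppose $N$ learns $L$ and is not lossless on $L$. Let $\rho\in\mathrm{Seq}(L)$ and $A\subseteq L\subseteq\mathrm{ct}(\rho)\cup A$. For every $x\in A$ outside a set of density zero, there are $\tau,\tau'\in\mathrm{Seq}(A)$ with
$$x\in\mathrm{ct}(\tau)\setminus\mathrm{ct}(\tau')\qquad\text{and}\qquad N(\rho\tau)=N(\rho\tau').$$

**The proof is in Appendix B.**

*Finite unions of density-zero sets have density zero. One example can therefore be hidden in any finite number of histories at once, which is what allows relapses to accumulate.*

## 4 Analysis

We first prove the general bounds and then apply them to particular memory designs.

### 4.1 Theoretical Analysis

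A class is *uniformly decidable* if it can be listed so that membership in its $i$th language is decidable uniformly in $i$.

**Theorem 1.** There are uniformly decidable classes $\mathcal L_1,\mathcal L_2,\dots$ of infinite languages, with uniformly decidable union $\mathcal L$, such that:

(a) A single total one-slot learner learns $\mathcal L$, with at most $u$ relapses on $\mathcal L_u$.

(b) Every learner of $\mathcal L_u$ is either lossless on some member of $\mathcal L_u$, or relapses at least $u$ times on some text for a member.

**The proof is in Appendix C.**

Thus, short of lossless memory, no amount of storage saves even one relapse over the one-slot learner.

**(I) Replay must keep almost everything:** Counting buffer contents turns Theorem 1 into a sharp threshold.

**Theorem 2.** For every function $b:\mathbb N\to\mathbb N$, the following are equivalent.

(i) $\sup_n\,(n-b(n))<\infty$.

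(ii) Every class learnable by a buffer learner, with or without lookups, is learnable without relapses by a buffer learner of size $b$ with no accessories.

(iii) Some buffer learner of size $b$, with a clock and a max register, learns $\mathcal L$ with boundedly many relapses.

**The proof is in Appendix D.**

In particular, tolerating any fixed number of relapses leaves the threshold where it is.

**(II) An archive replaces replay on infinite languages:** If the past is stored externally, the learner needs very little access to it.

**Theorem 3.** Suppose a class of infinite languages is learnable with $k$ slots and $m$ lookups per step.

(a) It is learnable without relapses with $k$ slots, a max register, and $\max(m,1)$ lookups per step.

(b) If $k=0$, it is also learnable without relapses with $m+1$ lookups per step and no buffer or register.

**The proof is in Appendix E.**

**(III) Finite languages restore the threshold:** The proof of Theorem 3 uses ever larger examples to allot time for checking the current hypothesis. A finite language does not supply them, and this obstacle cannot be avoided.

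**Theorem 4.** There is a class, learnable by a total one-slot learner, with the following property. Let $b,q:\mathbb N\to\mathbb N$ satisfy $\sup_n(n-b(n))=\infty$. Consider any buffer learner of size $b$, with a max register, that makes at most $q(n)$ lookups per step when it has seen $n$ distinct examples. If it learns the class, it relapses on some text for a member.

**The proof is in Appendix F.**

The table gives the buffer size that removes relapses from all one-slot classes. The three entries $n-O(1)$ are necessary and sufficient.

| Targets | Max register only | Max register and lookups |
|---|---|---|
| Infinite languages | $n-O(1)$ | one slot suffices |
| Arbitrary languages | $n-O(1)$ | $n-O(1)$ |

### 4.2 Case Studies

**Case Study 1: Fixed buffers.** A $k$-slot learner is never lossless, by Lemma 3 in Appendix D. Hence $\mathcal L_1$ is learnable with one slot, but not without U-shapes with any fixed number of slots. This answers the bounded-example-memory question of [5]. More generally, $\mathcal L_{u+1}$ shows that $u+1$ relapses give strictly more learning power than $u$, for every $k\ge1$ and $u\ge0$. For $k=0$ this hierarchy collapses [9].

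**Case Study 2: Growing buffers.** Suppose a learner keeps at most 99% of its examples, or at most $n-\log\log n$ of them for large $n$. By Theorem 2, if it learns $\mathcal L$, its relapses are unbounded. This holds for every computable rule for selecting examples.

**Case Study 3: Compressed memory.** Now allow any computable summary of the data, and suppose all examples seen are at most $x$. The one-slot learner uses $O(\log x)$ bits besides its hypothesis. A learner of $\mathcal L$ with boundedly many relapses is lossless, with some witnesses $\rho$ and $B$. For some $\varepsilon>0$ and infinitely many $x$, the sequences $\rho\overline D$ with $D\subseteq B\cap[0,x]$ then give at least $2^{\varepsilon x}$ different memories. So it needs $\Omega(x)$ bits, on inputs of length $O(x)$, for infinitely many $x$. This order is optimal, because an $(x+1)$-bit table implements the set-driven learner of Appendix D.

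## 5 Discussion and Limitations

The results separate the memory needed to reach a correct hypothesis from the memory needed to keep it. For the first, our learner stores one example. For the second, a learner must retain examples whose value as evidence may become known arbitrarily late.

The lower bounds are worst-case statements about exact identification by deterministic computable learners, and the classes are built by diagonalization. They do not predict how often a neural network forgets on random data. Two finer questions remain. Theorem 4 forces one relapse, and we do not know whether it can force unboundedly many. We also do not know whether the extra register or lookup in Theorem 3 is necessary.

## 6 Conclusion

A class can be learnable with one stored example and still require lossless memory once relapses are bounded. For replay the exact requirement is $n-O(1)$ examples, and for general memory the number of bits grows exponentially. Archive lookups remove this cost for infinite languages but not in general.

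## Appendix A: Preliminaries

By the padding lemma, there is an injective computable function with $W_{\mathrm{pad}(e,y)}=W_e$. A learner can therefore carry a finite *record* $y$ inside its hypothesis. For the hypotheses to converge, the record must change only finitely often.

The next lemma is a relative form of the locking lemma [2]. It also holds for learners with lookups.

**Lemma 2.** Suppose $N$ learns $L$, $\rho\in\mathrm{Seq}(L)$, and $A\subseteq L\subseteq\mathrm{ct}(\rho)\cup A$. There is $\lambda\in\mathrm{Seq}(A)$ such that $h_N(\rho\lambda\tau)$ is the same index of $L$ for all $\tau\in\mathrm{Seq}(A)$.

*Proof.* Suppose no $\lambda$ makes the hypothesis constant. Starting from $\rho$, alternately append a sequence in $\mathrm{Seq}(A)$ that changes the hypothesis, and the next entry of a text for $A$. This gives a text for $L$ on which $N$ does not converge, a contradiction. So some $\lambda$ makes the hypothesis constant. That hypothesis is correct, because $\rho\lambda$ followed by a text for $A$ is a text for $L$. ∎

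Call $\sigma\in\mathrm{Seq}(L)$ *locking* if no extension in $\mathrm{Seq}(L)$ changes its hypothesis. For a learner of $L$, locking sequences exist and their hypotheses are correct.

## Appendix B: Examples That Can Be Lost

*Proof of Lemma 1.* Let $E$ be the set of $x\in A$ for which no such $\tau,\tau'$ exist, and suppose $E$ has positive upper density. Take $\lambda$ from Lemma 2 and put $B=E\setminus\mathrm{ct}(\lambda)$. Then $B$ has positive upper density, and $\rho\lambda$ and $B$ satisfy the first condition of Definition 4.

Suppose $\tau,\tau'\in\mathrm{Seq}(B)$ satisfy $N(\rho\lambda\tau)=N(\rho\lambda\tau')$. If some $x$ lay in $\mathrm{ct}(\tau)\setminus\mathrm{ct}(\tau')$, the sequences $\lambda\tau$ and $\lambda\tau'$ would show $x\notin E$, although $x\in B$. By symmetry the two contents are equal. So $N$ is lossless on $L$, a contradiction. ∎

## Appendix C: Accumulation of Relapses

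We prove Theorem 1 by defining the classes, giving the one-slot learner, and then establishing the lower bound.

**Examples.** Let $Z$ be the multiples of 3, called *fillers*. A *tag* is a number $\pi$ coding a tuple $(N,u,\sigma,\sigma',w)$. Here $N$ is a program for a learner, $u\ge1$, $\sigma,\sigma'\in\mathrm{Seq}(Z)$, and $w\in\mathrm{ct}(\sigma')\setminus\mathrm{ct}(\sigma)$. Being a tag is decidable. Each tag has:

- *points* $a_j=3\cdot2^\pi(2j+1)+1$, of *level* $j\ge1$;
- *marks* $3\langle\pi,j,i,t\rangle+2$, of *level* $j$, *rank* $i$ and *time* $t$.

The points of one tag form an arithmetic progression. A *pair* is a point and a mark with the same tag and level. Its rank is the rank of the mark.

**The process of a tag.** Fix $\pi$, and let $y_0,y_1,\dots$ list $Z\setminus\{w\}$. The process keeps a level $\ell$, initially 0, and a finite queue of *tracks* $(\rho,\rho',d)$. We call $\rho$ the real history, $\rho'$ the phantom history, and $d<u$ the depth. Initially the only track is $(\sigma,\sigma',0)$.

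At stage $s=0,1,\dots$, put $A=(Z\setminus\{w\})\cup\{a_j:j>\ell\}$. Let $(\rho_*,\rho'_*,d_*)$ be the track at the front of the queue, which this stage *serves*. All searches are dovetailed.

1. Search for one level $j>\ell$ and, for every track $(\rho,\rho',d)$, sequences $\tau,\tau'\in\mathrm{Seq}(A)$ such that $a_j\in\mathrm{ct}(\tau)\setminus\mathrm{ct}(\tau')$ and $N(\rho\tau)$, $N(\rho\tau')$ are defined and equal.
2. *Issue* the mark $c$ of level $j$, rank $d_*+1$ and time $t$, where $t$ is the number of computation steps used by the process so far. Put
$$D_c=Z\cup\mathrm{ct}(\rho'_*)\cup\{a_j,c\}.$$
3. Search for a *detour* $\delta=a_j\,c\,y_0\cdots y_p$ such that $w\in W_{h_N(\rho_*\delta)}$.
4. Let $\ell'$ be the largest level in the sequences found in Step 1. Let $\eta$ list $c$, $y_s$, and all points with levels in $(\ell,\ell']$ except $a_j$. Extend each track to $(\rho\tau\eta,\rho'\tau'\eta,d)$, using its own $\tau,\tau'$. Move the served track to the back.
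5. If $d_*+1<u$, add the *child* $(\rho_*\delta\eta,\rho'_*\delta\eta,d_*+1)$ at the back, using the values of $\rho_*,\rho'_*$ from the start of the stage. In either case set $\ell=\ell'$.

A search may run forever. Whether or not this happens, define
$$L_\pi=(Z\setminus\{w\})\cup\{a_j:j\ge1\}\cup\{\text{marks issued by this process}\}.$$
For a mark $c$ that is never issued, put $D_c=Z$. Let $\mathcal L_u$ consist of $Z$ and all $L_\pi$ and $D_c$ whose tag has second component $u$.

All these languages are infinite. Running the process for $t$ steps decides whether a mark of time $t$ is issued, and determines its $D_c$. Hence the classes and their union are uniformly decidable.

**Invariants.** At the start of stage $s$, every track satisfies the following.

- **(I1)** $\rho\in\mathrm{Seq}(L_\pi)$, and $\rho$ contains $y_0,\dots,y_{s-1}$, all points of level at most $\ell$, and all marks issued so far.
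- **(I2)** $\rho'$ contains $w$. Its non-fillers are points or issued marks of tag $\pi$ and level at most $\ell$. It contains no pair of rank above $d$.
- **(I3)** If $N(\sigma)$ and $N(\sigma')$ are defined and equal, then $N(\rho)$ and $N(\rho')$ are equal or both undefined.

These hold initially. For (I1), the point $a_j$ is supplied by $\tau$ or $\delta$, and the other required examples by $\eta$. For (I2), all newly appended non-fillers have levels in $(\ell,\ell']$, and the only mark among them is $c$. An old track does not receive $a_j$ in its phantom history, so it gains no pair. A child gains one pair, whose rank equals its depth. For (I3), an old track has $N(\rho'\tau')=N(\rho\tau')=N(\rho\tau)$, and everything else is appended to both histories alike.

*Proof of Theorem 1(a).* The learner $M$ initially conjectures $Z$ and keeps a number $r$, initially 0, in its record. It ignores everything except points and marks. On such an example $x$, of tag $\pi$, it acts as follows.

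- If its slot is empty, or $x$ has a higher level than the stored example, it stores $x$ and conjectures $L_\pi$.
- If $x$ and the stored example form a pair whose mark $c$ has rank above $r$, it sets $r$ to that rank and conjectures $D_c$.
- Otherwise it changes nothing.

The required indices are computable from $\pi$ and $c$, so $M$ is total. On $Z$ it is always correct.

On $L_\pi$ all ranks are at most $u$, so the second rule applies at most $u$ times. Only that rule can cause a relapse. After its last application, an example of higher level arrives, and $M$ keeps one index of $L_\pi$ from then on.

Now let $c$ be an issued mark of level $j$ and rank $d+1$. By (I2), the only members of $D_c$ of level at least $j$ are $a_j$ and $c$, and all other pairs in $D_c$ have rank at most $d$. Whichever of $a_j,c$ arrives first is stored permanently. When the other first arrives we have $r\le d$, so $M$ conjectures $D_c$ and never changes again. Its earlier conjectures were wrong: $L_\pi$ omits $w$, while $Z$ and every $D_{c'}$ with $c'$ of lower level omit $c$. So there is no relapse on $D_c$. ∎

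*Proof of Theorem 1(b).* Suppose $N$ learns $\mathcal L_u$ and is lossless on no member. Apply Lemma 1 with $L=A=Z$ and empty $\rho$. It gives $\sigma,\sigma'\in\mathrm{Seq}(Z)$ with $N(\sigma)=N(\sigma')$ and some $w\in\mathrm{ct}(\sigma')\setminus\mathrm{ct}(\sigma)$. Consider the process of $\pi=(N,u,\sigma,\sigma',w)$.

*Step 1 always halts.* Otherwise no further mark is issued, and (I1) gives $A\subseteq L_\pi\subseteq\mathrm{ct}(\rho)\cup A$ for every track. Since $N$ learns $L_\pi$, Lemma 1 applies to each track. The finitely many exceptional sets have density zero, so they do not cover the progression $\{a_j:j>\ell\}$. Any point outside them makes the search succeed, a contradiction.

*Step 3 always halts.* Since $\rho'_*$ contains $w$, the sequence $\rho'_*\,a_j\,c\,y_0y_1\cdots$ is a text for $D_c$. On it $N$ eventually outputs an index of $D_c$, which contains $w$. By (I3), $N$ outputs the same hypothesis when $\rho'_*$ is replaced by $\rho_*$.

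Thus every stage is completed and $\ell\to\infty$. Every track is served infinitely often. By (I1), its real history grows to a text for $L_\pi$.

Suppose a track of depth $d<u$ has at least $d$ relapses on its real history, with respect to $L_\pi$. The initial track qualifies with $d=0$. On the track's limiting text, $N$ converges to an index of $L_\pi$. So at some later stage serving this track, $h_N(\rho_*)$ is correct. The hypothesis after $\rho_*\delta$ enumerates $w\notin L_\pi$, so the detour contains a further relapse.

If $d+1<u$, the child continues the induction. If $d+1=u$, extend $\rho_*\delta\in\mathrm{Seq}(L_\pi)$ to a text for $L_\pi$. That text has at least $u$ relapses. ∎

## Appendix D: The Replay Threshold

We first count the states of a buffer.

**Lemma 3.** If a buffer learner of size $b$, possibly with a clock and a max register, is lossless on a target language, then $\sup_n(n-b(n))<\infty$.

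*Proof.* Take $\rho$ and $B$ from Definition 4. Remove $\mathrm{ct}(\rho)$ from $B$, and put $n_0=|\mathrm{ct}(\rho)|$. Suppose $b(n_0+r)\le r-2$ for some $r\ge2$.

Fix $R$ members of $B$. Their $r$-element subsets $D$ give $\binom Rr$ distinct states $N(\rho\overline D)$, all with the same hypothesis and clock. The buffer and register together take at most $(n_0+R+1)^{r-1}$ values, which is too few for large $R$. Hence $b(n_0+r)\ge r-1$ for all $r\ge2$. ∎

A *set-driven* learner is a partial computable function that maps the set of examples seen to a hypothesis. We use one published result.

**Fact** ([7]; see also [18]). Every class learnable by a set-driven learner is learnable by a set-driven learner without relapses.

*Proof of Theorem 2.* Theorem 1(a) gives (ii) ⇒ (iii). For (iii) ⇒ (i), choose $u$ above the bound on relapses, and apply Theorem 1(b) and Lemma 3.

For (i) ⇒ (ii), let a buffer learner $M$, possibly with lookups, learn $\mathcal C$. Write $h=h_M$, and effectively list all finite sequences as $\sigma_0,\sigma_1,\dots$.

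Given a set $D$ of size $n$, call $\sigma_p\in\mathrm{Seq}(D)$ a *candidate* if $p\le n$ and $h(\sigma_p\sigma_r)=h(\sigma_p)$ for all $r\le n$ with $\sigma_r\in\mathrm{Seq}(D)$. Put $g(D)=h(\sigma)$ if there is a first candidate $\sigma$ and it satisfies
$$h(\sigma\,\overline D\,\#^r)=h(\sigma)\qquad(0\le r\le n+1).$$
Otherwise let $g(D)$ be a canonical program enumerating $D$. All computations halt when $D\subseteq L\in\mathcal C$.

Suppose $L=D$ is finite. In the second case $g(D)$ is correct by definition. In the first case, the hypothesis is constant during $n+1$ pauses, while the buffer has at most $n$ members and can only shrink. Some pause therefore leaves the state unchanged. The archive is also unchanged, so all later pauses do the same. Thus $h(\sigma)$ is the limit of $M$ on a text for $L$, and is correct.

Suppose $L$ is infinite, and let $\sigma_p$ be its first locking sequence. Each earlier sequence in $\mathrm{Seq}(L)$ has a continuation in $\mathrm{Seq}(L)$ that changes its hypothesis. On any text, $D$ eventually contains the examples of $\sigma_p$ and of these finitely many continuations, and $|D|$ exceeds all their positions in the list. From then on $g(D)=h(\sigma_p)$, which is correct.

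So $g$ learns $\mathcal C$, and the Fact gives a set-driven learner $g'$ without relapses. Choose an integer $c\ge0$ with $n-b(n)\le c$ for all $n$. Keep the first $c$ distinct examples in the record and all others in the buffer, and output the padded hypothesis of $g'$. The record changes at most $c$ times, and the buffer has size $\max(0,n-c)\le b(n)$. ∎

## Appendix E: An Archive for Infinite Languages

*Proof of Theorem 3.* Let $M$ be the given learner, $h=h_M$, and $L$ a target language.

**Poisoned hypotheses.** Call $\sigma$ *refuted* if, for some $\tau\in\mathrm{Seq}(W_{h(\sigma)})$, the hypothesis $h(\sigma\tau)$ is defined and differs from $h(\sigma)$. Refutations can be searched for effectively. Let the program $f(\sigma)$ enumerate $W_{h(\sigma)}$ while running this search, and stop if the search succeeds. Then $W_{f(\sigma)}$ is finite if $\sigma$ is refuted, and equals $W_{h(\sigma)}$ otherwise. For $\sigma\in\mathrm{Seq}(L)$ we have two facts.

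- **(P1)** If $\sigma$ is locking, it is not refuted, since $W_{h(\sigma)}=L$.
- **(P2)** If $W_{f(\sigma)}=L$, then $\sigma$ is locking. Indeed, $L$ is infinite, so $\sigma$ is not refuted and $W_{h(\sigma)}=L$.

**The common scheme.** The new learner $N$ keeps in its record a sequence $\sigma$ over examples it has seen, initially empty. It alternates between two kinds of phase, starting with the first.

In a *running phase*, $N$ conjectures $f(\sigma)$. The phase ends at an *alarm*. An example $x$ raises an alarm if a refutation of $\sigma$ is found within $x$ search steps. Parts (a) and (b) each add one more kind of alarm. Every alarm will imply that $\sigma$ is not locking. For the first kind this is (P1).

In its $p$th *reading phase*, $N$ conjectures $\emptyset$. It records the alarm datum and all arriving data. It also looks up $0,1,2,\dots$, one per step, and records those found. At the $t$th step of the phase it tests those of the first $t$ finite sequences $\tau$ that use only recorded examples. It continues for at least $p$ steps, and until it has found one with $h(\sigma\tau)\ne h(\sigma)$. It then appends $\tau$ and all recorded data to $\sigma$. Parts (a) and (b) each add finitely many steps to this phase.

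Each reading phase ends, because $\sigma$ is not locking and an unending phase would record all of $L$. There are only finitely many reading phases. Otherwise $\sigma$ would grow to a text for $L$, since phase $p$ looks up all numbers below $p$, and $M$ would change its hypothesis infinitely often on that text.

So there is a final running phase. It receives arbitrarily large examples, so its $\sigma$ is not refuted. Moreover, if $N$ is ever correct, it is in a running phase whose $\sigma$ is locking by (P2), and no alarm follows. Hence $N$ never relapses. It remains to specify the phases and show that the final $h(\sigma)$ is an index of $L$.

**Part (a).** Before extending $\sigma$, prolong the reading phase until its lookups pass the largest example seen up to the alarm. The max register supplies this number. At the start of each running phase, $\mathrm{ct}(\sigma)$ is then exactly the set of examples seen.

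During a running phase, $N$ feeds the incoming data to $M$, starting from $M$'s state after $\sigma$. The actual archive answers $M$'s lookups correctly. A change in $M$'s hypothesis raises an alarm, and shows that $\sigma$ is not locking.

The examples that $M$'s buffer inherits from $\sigma$ stay in $N$'s record until $M$ drops them. This causes at most $k$ changes to the record in the phase, and none to the conjectured language. The rest of $M$'s buffer is kept in $N$'s buffer.

In the final phase, $M$ keeps $h(\sigma)$ on $\sigma$ followed by the remaining data. This is a text for $L$, so $h(\sigma)$ is correct.

**Part (b).** Here $M$'s state is just its hypothesis. On a datum $x$ in a running phase, $N$ performs the lookups $Q$ that $M$ would make from $h(\sigma)$. For every subset $P$ of the numbers found, it simulates $M$ on $\sigma\overline P x\in\mathrm{Seq}(L)$. Any change of hypothesis after $\sigma$ raises an alarm, and shows that $\sigma$ is not locking. If there is no alarm, taking $P=Q\cap X$ gives:

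**(A1)** From $h(\sigma)$, the learner $M$ keeps its hypothesis on $x$ under every archive $X$ that contains $\mathrm{ct}(\sigma)$ and is contained in the actual archive.

Each reading phase gets a closing part. The learner lists every number that $M$ looks up on the newly appended portion of $\sigma$, and extends the list as that portion grows. At each step it appends the incoming datum to $\sigma$, then removes up to $m+1$ numbers from the list and looks them up. It appends to $\sigma$ each number found that is not already there. The phase ends when the list is empty.

A number appended after such a lookup was seen before the phase, so this happens finitely often. Apart from these cases, a step adds at most $m$ entries and either removes $m+1$ or empties the list. So the closing part ends, and then:

**(A2)** Every number that $M$ looks up on the new portion of $\sigma$, and that was seen before the phase, belongs to $\mathrm{ct}(\sigma)$.

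Write the final sequence as $\sigma=\beta_1\cdots\beta_p$, where $\beta_i$ was appended in reading phase $i$. Let $\alpha_0,\dots,\alpha_p$ be the data of the running phases, with the alarm data and all members of the final $\mathrm{ct}(\sigma)$ deleted. Then
$$T'=\alpha_0\,\beta_1\,\alpha_1\cdots\beta_p\,\alpha_p$$
is a text for $L$.

We follow $M$ along $T'$ by induction. By (A2), no lookup made on $\beta_i$ concerns a member of an earlier $\alpha$-block. So $M$ behaves on $\beta_i$ as it does within $\sigma$. At a datum of $\alpha_i$, its archive contains $\mathrm{ct}(\beta_1\cdots\beta_i)$ and is contained in the actual archive at that datum's arrival. By (A1), its hypothesis does not change. Hence $M$ converges to $h(\sigma)$ on $T'$, and $h(\sigma)$ is correct. ∎

## Appendix F: The Threshold with Finite Languages

*Proof of Theorem 4.* We use *items* $a(\pi,j,v)$, where $\pi$ is a program for a learner, $j$ is a level and $v$ is a value. For each finite set $F$ of items we also use a separate example $\mathrm{stop}(F)$. A set or sequence of items with the same $\pi$ is *simple* if it has at most one distinct item on each level. Sequences may contain pauses.

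**The class.** Let $N$ be the learner with program $\pi$. Starting from $\rho=a(\pi,0,0)$, dovetail two searches over sequences of $\pi$-items.

1. Search for $\tau$ such that $\rho\tau$ is simple and $h_N(\rho\tau)\ne h_N(\rho)$. If one is found, replace $\rho$ by $\rho\tau$ and restart both searches.
2. Search for a *trap*, and halt if one is found. A trap is a sequence $\tau$ with these properties:
   - All its levels exceed those of $\rho$.
   - One level, which is not its highest, has exactly two distinct items $y,y^+$. Every other level has at most one.
   - $h_N(\rho\tau)=h_N(\rho)$, and a further pause leaves the state unchanged.

If a trap is found, put $L_\pi=\mathrm{ct}(\rho\tau)$ and $D_\pi=\mathrm{ct}(\rho)\cup\{y,y^+\}$. Otherwise let $L_\pi$ be the union of the successive sets $\mathrm{ct}(\rho)$, and let $D_\pi$ be empty. Indices for both are computable from $\pi$. The class consists of all $L_\pi$, all nonempty $D_\pi$, and all sets $F\cup\{\mathrm{stop}(F)\}$.

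**The one-slot learner.** On its first item, and on each item of a new highest level, it stores the item and conjectures $L_\pi$. On a different item of the stored level, it conjectures $D_\pi$. On $\mathrm{stop}(F)$, it conjectures $F\cup\{\mathrm{stop}(F)\}$ permanently. Otherwise it changes nothing.

A simple $L_\pi$ never triggers the second rule. An $L_\pi$ produced by a trap has a single item on its highest level, whereas $D_\pi$ has two. So this learner learns the class.

**A trap forces a relapse.** Let $N$, with program $\pi$, learn the class within the stated bounds. Because of the stop languages, $N$ is defined and obeys its bounds on every sequence of items.

Suppose a trap is found. On the text $\rho\tau\#\#\cdots$ the limit is $h_N(\rho)$, so $h_N(\rho)$ is an index of $L_\pi$. On $\rho\,y\,y^+\#\#\cdots$ the learner eventually conjectures $D_\pi\subsetneq L_\pi$. Continuing from that point with a text for $L_\pi$ exhibits a relapse.

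**A trap is found.** Suppose not. The first search cannot succeed infinitely often, since $N$ would then fail to converge on a text for $L_\pi$. So $\rho$ reaches a final value, and
$$h_N(\rho\tau)=h_N(\rho)\quad\text{whenever }\rho\tau\text{ is simple}.\tag{S}$$
Let $n_0=|\mathrm{ct}(\rho)|$, and let $\ell$ be the highest level in $\rho$. Since $n-b(n)$ is unbounded, there is $r\ge2$ with $b(n_0+r)\le r-2$.

For large $R$, consider the $\binom Rr R^r$ simple sets $X$ of $r$ items with levels in $(\ell,\ell+R]$ and values in $[1,R]$. After $\rho\overline X$, some $y\in X$ is in neither the buffer nor the register. Choose one such $y$, and classify $X$ by $K=X\setminus\{y\}$ and the buffer. There are at most $\binom R{r-1}R^{r-1}2^{n_0+r}$ classes. By (S), all members of one class lead to the same state.

Hence there are a set $K$ and a set $Y$ of at least $\varepsilon R^2$ items such that all sequences $\rho\,\overline{K\cup\{y\}}$ with $y\in Y$ are simple and lead to one state. Here $\varepsilon>0$ does not depend on $R$. Some level $j$ contains at least $\varepsilon R$ members of $Y$, and $K$ has no item on that level. At least $\varepsilon R^2-R$ members of $Y$ lie on other levels.

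Put $y^+=a(\pi,j,R+1)$ and
$$\kappa=y^+\;a(\pi,\ell+R+1,0)\;\#^{\,n_0+r+3},\qquad C=|\kappa|\max_{n\le n_0+r+2}q(n).$$
The number $C$ does not depend on $R$. Take $R$ so large that $\varepsilon R>C$ and $\varepsilon R^2-R>C$.

Run $N$ on $\kappa$ from the common state, with the artificial initial archive $\mathrm{ct}(\rho)\cup K$. This run agrees with the genuine run on $\rho\,\overline{K\cup\{y\}}\,\kappa$ for every $y\in Y$ that has not been looked up. By induction over its lookups and updates, such a $y$ always remains, so the run is defined and makes at most $C$ lookups. We can therefore choose $y\in Y$ on level $j$ and $y'\in Y$ on another level, neither of which is ever looked up. Their two genuine runs have identical states throughout $\kappa$.

The sequence with $y'$ is simple, so by (S) the hypothesis stays $h_N(\rho)$. The buffer has at most $n_0+r+2$ members and can only shrink during the pauses. So one pause leaves the state unchanged, and then all later pauses do too. The same holds in the run with $y$. In that run level $j$ has the two items $y,y^+$, every other level has at most one, and $j$ is not the highest level. Thus $\overline{K\cup\{y\}}\,\kappa$ is a trap, and the second search finds it. This contradiction completes the proof. ∎
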